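# PERTURBED OPTIMIZATION WITH INFINITELY MANY PARAMETERS: A DENSE ALEXANDROV THEOREM IN SEPARABLE 2-SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous convex function on a separable Hilbert space has a second-order Gâteaux expansion at a dense set of points. This answers a question of Borwein and Noll. The result extends to semiconvex functions and to separable 2-smooth Banach spaces, such as $L^q(0,1)$ with $2\le q<\infty$. For optimization problems with a parameter in such a space, we obtain second-order expansions of the value function at a dense set of parameters, with no polyhedricity or *no-gap* hypothesis. This covers convex problems with finite value, uniformly smooth problems with finite value and fixed feasible set, and problems with stable solutions satisfying a second-order sufficient condition at every parameter. When the parameter includes all linear perturbations of the cost, approximate solutions have first-order expansions at the same points. In particular, the metric projection onto any nonempty closed subset of a separable Hilbert space is Gâteaux differentiable at a dense set of points.

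**Key words.** sensitivity analysis, value function, Alexandrov's theorem, semiconvex functions, approximate solutions, metric projection

**AMS subject classifications.** 46G05, 46N10, 49J50, 49K40, 52A41, 90C31

## 1. Introduction

This paper is concerned with the second-order sensitivity of the family of problems

$$(P_u)\qquad \min_x\{f(x,u): G(x,u)\in K\}.$$

Here $X$, $Y$, and $U$ are Banach spaces, $f:X\times U\to\mathbb R$ and $G:X\times U\to Y$ are of class $C^2$, and $K\subset Y$ is closed and convex. We are mainly interested in the case where the parameter $u$ is itself a function, such as a load, an obstacle, or a coefficient.

For a scalar parameter, Bonnans and Cominetti [4] bound the optimal value from above and from below up to the second order. The two bounds may differ because of the curvature of $K$. When they agree, one obtains expansions of the value and of approximate solutions, as well as directional derivatives of metric projections. Agreement is secured in [4] by extended polyhedricity and in [5, 6] by second-order regularity; see [9, 17] for later treatments of the curvature term. These hypotheses restrict $K$ and are often hard to check in infinite dimensions.

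Without a hypothesis of this kind, the expansion may fail at a prescribed parameter. We ask whether it must hold, in all directions, at *some* parameter. For convex problems with finitely many parameters it holds almost everywhere, by Alexandrov's theorem [1]. For infinitely many parameters the convex case is already a known problem, because every continuous convex function is a value function (take $K$ to be its epigraph). Borwein and Noll [8] asked whether a continuous convex function on a separable Hilbert space has a second-order Gâteaux expansion at even one point. The question is restated among the open problems of [7], and we know of no previous answer.

Some partial results are available. If the gradient is Lipschitz, the expansion holds outside a null set by the theorems of Mignot [16] and Aronszajn [2]. Fabian [10] showed that the first-order remainder is $O(\|h\|^2)$ at a dense set of points. Integral functionals and epigraphical second derivatives are studied in [8]. On the other hand, Matoušek and Matoušková [15] constructed an equivalent norm on $\ell^2$ whose points of Fréchet differentiability form an Aronszajn null set. The almost-everywhere statement is therefore false in Hilbert space.

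We show that the expansion always holds on a dense set. As in Preiss's theorem on Lipschitz functions [18], the point is found by nearly optimizing a derivative over a decreasing sequence of classes. In our case the quantity to be minimized is a second derivative of a smooth function touching the given one from above. The main step shows that this quantity can be lowered whenever the two functions separate quadratically along a line. It uses a barrier modeled on the one in Hopf's maximum principle [13].

The theorem is stated in §2 and proved in the two appendices. In §§2 and 3 we apply it to value functions, in §4 to solutions and multipliers, and in §5 to metric projections.

Throughout the paper $U$ is *separable and 2-smooth*. The latter means that, after an equivalent renorming, $\|\cdot\|^2$ has a Lipschitz derivative. Such a space is reflexive. Examples are the separable Hilbert spaces, the separable spaces $L^q$ and $W^{m,q}$ with $2\le q<\infty$, and their finite products.

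Following [4], we write $F(u)$, $v(u)$, and $S(u)$ for the feasible set, the value, and the solution set of $(P_u)$. The tangent and normal cones to $K$ are $T_K$ and $N_K$, and

$$\mathcal L(x,\lambda,u):=f(x,u)+\langle\lambda,G(x,u)\rangle,$$

$$\Lambda_u(x):=\{\lambda\in N_K(G(x,u)):\mathcal L'_x(x,\lambda,u)=0\}.$$

An *$o(t^2)$-optimal path* at $u$ in the direction $h$ is a family $x_t\in F(u+th)$ such that $f(x_t,u+th)\le v(u+th)+o(t^2)$ as $t\downarrow0$. It is not required to converge.

Finally, $B(u,R)$ is a closed ball, and $ph$ is the value of $p\in U^*$ at $h$. For operators $A,\tilde A:U\to U^*$ and $s\in\mathbb R$, the inequality $A\le\tilde A+s$ means that $Ahh\le\tilde Ahh+s\|h\|^2$ for all $h$.

## 2. Second-order expansion of the value function

The property we shall obtain is somewhat stronger than a Gâteaux expansion.

DEFINITION 2.1. *Let $v$ be a real function defined near $u\in U$. We call $u$ an* Alexandrov point *of $v$ if there are $p\in U^*$, a bounded symmetric operator $A:U\to U^*$, and $L\ge0$ such that the remainder $r(h):=v(u+h)-v(u)-ph-\frac12Ahh$ satisfies*

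$$\limsup_{t\downarrow0}\ \sup_{\|k\|\le\mu}\frac{|r(t(h+k))|}{t^2}\le L\mu^2\qquad\text{for all }h\in U,\ \mu\in(0,1].\tag{1}$$

Taking $h=0$ in (1) gives

$$v(u+h)=v(u)+ph+O(\|h\|^2),\tag{2}$$

so $p$ is the Fréchet derivative $v'(u)$. Writing $v''(u):=A$ and letting $\mu\downarrow0$, we get the expansion asked for in [8]:

$$v(u+th)=v(u)+t\,v'(u)h+\tfrac12t^2\,v''(u)hh+o(t^2)\qquad\text{for all }h\in U.\tag{3}$$

The Alexandrov points of $v$ do not change if we change its sign or add a continuous quadratic function.

We say that $v$ is *semiconvex* on an open convex set $O$ if it is Lipschitz on $O$ and there is $c\ge0$ such that each $u\in O$ admits some $p\in U^*$ with

$$v(w)\ge v(u)+p(w-u)-\tfrac c2\|w-u\|^2\qquad\text{for all }w\in O.\tag{4}$$

The set of these $p$ is denoted by $\partial v(u)$. Applying (4) at an intermediate point of a segment gives

$$v((1-\tau)u+\tau w)\le(1-\tau)v(u)+\tau v(w)+\tfrac c2\tau(1-\tau)\|w-u\|^2,\qquad\tau\in[0,1].\tag{5}$$

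Our main result, proved in Appendix B, is the following.

THEOREM 2.2. *Let $U$ be a separable 2-smooth Banach space, and let $v$ be semiconvex on an open convex set $O\subset U$. Then the Alexandrov points of $v$ are dense in $O$.*

The hypothesis can be put in pointwise form. Recall that $p$ is a *proximal subgradient* of $v$ at $u$ if the inequality in (4) holds for $w$ near $u$, with a constant that may depend on $u$.

COROLLARY 2.3. *Let $v$ be finite on an open set $O\subset U$ and have a proximal subgradient at each point of $O$. Then every nonempty open subset of $O$ contains an open ball on which $v$ is semiconvex, and the Alexandrov points of $v$ are dense in $O$. This applies in particular to continuous convex functions.*

*Proof.* Let $E_n$ be the set of $u\in O$ for which there is $p$ with $\|p\|\le n$ and

$$v(w)\ge v(u)+p(w-u)-n\|w-u\|^2\qquad\text{for all }w\in O\text{ with }\|w-u\|<1/n.$$

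These sets cover $O$. The hypothesis makes $v$ lower semicontinuous, and the balls of $U^*$ are weak\* compact, so each $E_n$ is closed in $O$. By Baire's theorem, every nonempty open subset of $O$ contains an open ball that lies in some $E_n$ and has diameter less than $1/n$. On this ball $v$ is Lipschitz with constant $n+1$ and satisfies (4). We conclude by Theorem 2.2. □

Two classes of problems can be treated at once. Neither requires a second-order condition or the existence of solutions.

PROPOSITION 2.4. *Suppose that the value function of $(P_u)$ is finite on an open convex set $O$ and that one of the following holds:*

(a) *$f$ is convex and the set $\{(x,u):G(x,u)\in K\}$ is convex;*

(b) *$F(u)=F$ does not depend on $u$, and the mappings $f'_u(x,\cdot)$, $x\in F$, have a common Lipschitz constant $c$ on $O$.*

*Then the Alexandrov points of $v$ are dense in $O$.*

*Proof.* (a) We use Robinson's theorem in the form [4, Thm. A.2]. It implies that the infimum in $x$ of a closed proper convex function on a product of Banach spaces is continuous on any open set where it is finite. Hence $v$ is convex and continuous on $O$, and Corollary 2.3 applies.

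(b) Fix $u\in O$ and a minimizing sequence $x_n$, and let $q_n:=f'_u(x_n,u)$. For $w\in O$ we have

$$v(w)\le f(x_n,u)+q_n(w-u)+\tfrac c2\|w-u\|^2.$$

Since $v(w)$ is finite, the uniform boundedness principle shows that $(q_n)$ is bounded. If $q$ is a weak\* cluster point, then $-q$ is a proximal subgradient of $-v$ at $u$. We apply Corollary 2.3 to $-v$. □

*Remark.* Known examples (see [8]) show the limits of Theorem 2.2. Let $e_i$ denote the coordinate vectors of a sequence space.

- For $v(u)=\sum_i\max(u_i,0)^2$ on $\ell^2$, the first-order remainders at $u$ for the increments $te_i$ and $-te_i$ tend to $t^2$ and $0$ as $i\to\infty$. So (3) is nowhere uniform in $\|h\|\le1$.
- On $\ell^2(I)$ with $I$ uncountable, the same function satisfies (3) nowhere, because every $u$ has a zero coordinate.
- For $v(u)=\sum_i|u_i|^q$ on $\ell^q$ with $1\le q<2$, we have $v(u+te_i)+v(u-te_i)-2v(u)\to2t^q$. So (2) fails everywhere.

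Moreover, by (2) and [15], the Alexandrov points may form an Aronszajn null set.

## 3. Nonconvex problems under a second-order sufficient condition

We return to general data $f$, $G$, $K$. Given $x_u\in S(u)$ and $\Omega\subset\Lambda_u(x_u)$, we use the condition of [4, §6]:

$$SOC(\Omega)\qquad\text{for some }\alpha,\eta>0,\quad\sup_{\lambda\in\Omega}\mathcal L''_x(x_u,\lambda,u)dd\ge\alpha\quad\text{for all }d\in C_\eta.$$

Here $C_\eta$ consists of the unit vectors $d$ such that $f'_x(x_u,u)d\le\eta$ and $G'_x(x_u,u)d$ lies within distance $\eta$ of $T_K(G(x_u,u))$. We consider the following assumptions at a parameter $u$.

- $(A_1)$ There is $x_u\in S(u)$ such that, for every neighborhood $N$ of $x_u$, we have $v(w)=\inf\{f(x,w):x\in F(w)\cap N\}$ for all $w$ near $u$.
- $(A_2)$ $SOC(\Omega_u)$ holds for a nonempty bounded set $\Omega_u\subset\Lambda_u(x_u)$ on which $\mathcal L'_u(x_u,\cdot,u)$ takes a single value $p_u$.

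The first assumption plays the role of the existence of convergent suboptimal paths in [4]. The second holds whenever one multiplier satisfies the second-order condition. For a scalar parameter it also follows from hypotheses (i)–(iii) of [4, Thm. 8.1], with $\Omega_u$ the solution set of the dual linearized problem.

The next estimate is a variant of a standard argument (compare [4, Prop. 6.3]).

PROPOSITION 3.1. *Let $x_u\in S(u)$ satisfy $(A_2)$. Then there is $C$ such that, for all $(x,w)$ near $(x_u,u)$ with $x\in F(w)$,*

$$f(x,w)\ge v(u)+p_u(w-u)+\tfrac\alpha4\|x-x_u\|^2-C\|w-u\|^2.\tag{6}$$

*Proof.* Let $r:=\|x-x_u\|$, $t:=\|w-u\|$, and $E:=f(x,w)-v(u)-p_u(w-u)$. For $\lambda\in\Omega_u$, feasibility gives $f(x,w)-v(u)\ge\mathcal L(x,\lambda,w)-\mathcal L(x_u,\lambda,u)$. Hence

$$E\ge\tfrac12\mathcal L''_x(x_u,\lambda,u)(x-x_u)(x-x_u)-Mt(r+t)-o(r^2+t^2),\tag{7}$$

where $M$ and the remainder do not depend on $\lambda$. Choose $\mu\in(0,1)$ such that

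$$2M\mu\le\alpha/8,\qquad\mu\big(\|G'_u(x_u,u)\|+\|f'_u(x_u,u)\|+\|p_u\|\big)\le\eta/4.$$

If $t\ge\mu r$, then (6) follows from (7) for $C$ large enough.

Suppose that $t<\mu r$ with $r$ small, and let $d:=(x-x_u)/r$. The vector $[G(x,w)-G(x_u,u)]/r$ belongs to $T_K(G(x_u,u))$ and differs from $G'_x(x_u,u)d$ by at most $\eta/4+o(1)$. If $f'_x(x_u,u)d\le\eta$, then $d\in C_\eta$, and taking the supremum over $\lambda$ in (7) gives $E\ge\alpha r^2/4$. Otherwise a first-order expansion of $f$ gives $E\ge\eta r/2\ge\alpha r^2/4$. □

THEOREM 3.2. *Suppose that $(A_1)$ and $(A_2)$ hold at every point of an open set $O\subset U$. Then the Alexandrov points of $v$ are dense in $O$. At each of them $v'(u)=p_u$, and there is $M$ such that*

$$\|x-x_u\|^2\le M\big[\|w-u\|^2+f(x,w)-v(w)\big]\tag{8}$$

*for all $(x,w)$ near $(x_u,u)$ with $x\in F(w)$.*

*Proof.* By (6) and $(A_1)$, $p_u$ is a proximal subgradient of $v$ at $u$, so Corollary 2.3 applies. At an Alexandrov point this subgradient must equal $v'(u)$. Combining (6) with (2) then yields (8). □

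Beyond closedness and convexity, nothing has been assumed about $K$.

## 4. Expansions of suboptimal solutions and multipliers

The uniformity with respect to $k$ in (1) allows us to differentiate approximate subgradients in norm.

LEMMA 4.1. *Let $u$ be an Alexandrov point of $v$, let $h\in U$, and let $Z$ be a closed subspace of $U$. Suppose that $q_t\in Z^*$ satisfies*

$$v(u+th+z)\le v(u+th)+q_tz+C\|z\|^2+o(t^2)\tag{9}$$

*uniformly for $z\in Z$ with $\|z\|\le t$, as $t\downarrow0$, possibly along a sequence. Then*

$$\big\|q_t-[v'(u)+t\,v''(u)h]|_Z\big\|=o(t).$$

*The same conclusion holds if (9) is satisfied by $-v$ and $-q_t$.*

*Proof.* With the notation of Definition 2.1,

$$v(u+th+tk)-v(u+th)=t(p+tAh)k+\tfrac12t^2Akk+r(t(h+k))-r(th).$$

We insert this in (9) and take the supremum over $k\in Z$ with $\|k\|\le\mu$. By (1) and (3),

$$\limsup_{t\downarrow0}\ t^{-1}\|(p+tAh)|_Z-q_t\|\le(C+\|A\|+L)\mu.$$

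It remains to let $\mu\downarrow0$. The last assertion follows by applying this to $-v$. □

We say that the parametrization *includes tilts* if $U=X^*\times W$ and, writing $u=(a,b)$, the feasible set depends only on $b$ and

$$f(x,u)=f_0(x,b)-\langle a,x\rangle.$$

The space $X^*$ must then be separable and 2-smooth, so $X$ is reflexive. The main example is a separable Hilbert space.

PROPOSITION 4.2. *Suppose that the parametrization includes tilts, and let $u$ be an Alexandrov point of $v$. Then $(P_u)$ has a unique solution $x_u$. Moreover, there is a bounded linear operator $D:U\to X$ such that, for every $h\in U$, every $o(t^2)$-optimal path in the direction $h$ satisfies*

$$x_t=x_u+tDh+o(t)\qquad\text{in the norm of }X.$$

*Proof.* Let $Z:=X^*\times\{0\}$ and identify $Z^*$ with $X$. Define $x_u:=-v'(u)|_Z$ and $Dh:=-[v''(u)h]|_Z$. For $z\in Z$ the point $x_t$ remains feasible at the parameter $u+th+z$, so

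$$v(u+th+z)\le v(u+th)-\langle z,x_t\rangle+o(t^2).$$

Lemma 4.1 with $q_t=-x_t$ gives the expansion.

Any minimizing sequence for $(P_u)$ is $o(t_n^2)$-optimal in the direction $h=0$, provided $t_n\downarrow0$ slowly enough. It therefore converges to $x_u$. Since $F(u)$ is closed and $f$ is continuous, $S(u)=\{x_u\}$. □

Notice that this proof works for arbitrary closed feasible sets. We turn to the dual variables.

PROPOSITION 4.3. *Under the assumptions of Theorem* 3.2 *there is a dense set of Alexandrov points $u\in O$ at which*

$$p_{u+th}=p_u+t\,v''(u)h+o(t)\qquad\text{in the norm of }U^*,\text{ for all }h\in U.$$

*Proof.* By Corollary 2.3 it is enough to consider Alexandrov points in a ball on which $v$ is semiconvex. Letting $\tau\downarrow0$ in (5) shows that every proximal subgradient at a point of this ball satisfies (4), with the same constant $c$. This applies to $p_{u+th}$, and the result follows from the last assertion of Lemma 4.1 with $Z=U$. □

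For instance, suppose that $U=Y\times W$, $u=(y,b)$, $G(x,u)=G_0(x,b)+y$, and $f$ does not depend on $y$. Then $\Omega_u$ consists of a single multiplier, which is the first component of $p_u$. This multiplier is thus Gâteaux differentiable in norm at a dense set of parameters.

## 5. Differentiability of metric projections

Let $H$ be a separable Hilbert space. The projection onto a fixed closed convex set is Lipschitz, hence Gâteaux differentiable outside a null set [2, 16]; for Fréchet differentiability see [12]. This argument is not available when the set is nonconvex or moves with a parameter.

For arbitrary closed subsets of $\mathbb R^n$, Asplund [3] deduced almost-everywhere differentiability of the projection from Alexandrov's theorem. Using his auxiliary convex function, we obtain the following counterpart. Since nearest points need not exist near $y$, it is stated in terms of approximate ones.

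PROPOSITION 5.1. *Let $F$ be a nonempty closed subset of $H$. For every $y$ in a dense subset of $H$, there is a unique point $x_y\in F$ nearest to $y$, and there is a bounded self-adjoint operator $D\ge0$ with the following property. If $h\in H$ and $x_t\in F$ satisfy*

$$\|x_t-y-th\|^2\le\operatorname{dist}(y+th,F)^2+o(t^2),$$

*then $x_t=x_y+tDh+o(t)$.*

*Proof.* The function

$$v(y):=\inf_{x\in F}\big\{\tfrac12\|x\|^2-\langle y,x\rangle\big\}=\tfrac12\operatorname{dist}(y,F)^2-\tfrac12\|y\|^2$$

is concave and continuous. We apply Corollary 2.3 to $-v$ and then Proposition 4.2, where $D=-v''(y)$. □

The next result covers moving convex sets such as $\{x:Ax+Bb\in K\}$, with $A$ and $B$ bounded linear operators. At a prescribed parameter, such problems are treated in [4, §7] under extended polyhedricity.

PROPOSITION 5.2. *Let $W$ be separable and 2-smooth. Let $b\mapsto F(b)\subset H$ have a closed convex graph and nonempty values on an open convex set $O_W\subset W$. Then the mapping that sends $(y,b)$ to the projection of $y$ onto $F(b)$ is Gâteaux differentiable in norm at a dense set of points of $H\times O_W$.*

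*Proof.* The function $\frac12\operatorname{dist}(y,F(b))^2$ is the value of a convex problem and is finite on $H\times O_W$. By Proposition 2.4(a) its Alexandrov points are dense. Subtracting $\frac12\|y\|^2$ does not change these points and gives a parametrization that includes tilts. Proposition 4.2 completes the proof. □

## 6. Conclusion and further problems

We collect the main consequences for $(P_u)$ in one statement.

THEOREM 6.1. *Let $U$ be separable and 2-smooth, let $f$ and $G$ be of class $C^2$, and let $K$ be closed and convex. Suppose that $v$ is finite on an open convex set $O\subset U$ and that one of the following holds:*

(i) *the problem is jointly convex, as in Proposition* 2.4(a)*;*

(ii) *the feasible set is fixed and $f$ is uniformly smooth in $u$, as in Proposition* 2.4(b)*;*

(iii) *$(A_1)$ and $(A_2)$ hold at every point of $O$.*

*Then, for every $u$ in a dense subset of $O$:*

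(a) *$v$ is Fréchet differentiable at $u$, and there is a bounded symmetric operator $v''(u)$ for which (3) holds in every direction.*

(b) *If the parametrization includes tilts, then $(P_u)$ has a unique solution $x_u$, and all $o(t^2)$-optimal paths in a direction $h$ satisfy $x_t=x_u+tDh+o(t)$, with $D$ linear and bounded.*

Unlike the results of [4], this theorem says nothing about a prescribed parameter, and it does not express $v''(u)$ as the value of an auxiliary problem.

Our method leaves two questions open. The first is whether solutions are densely Gâteaux differentiable under (iii) when tilts are not included; in that case we only have the Lipschitz estimate (8). The second is whether two continuous convex functions on $\ell^2$ must have a common Alexandrov point. A positive answer would extend Theorem 2.2 to differences of convex functions.

## Appendix A. Smooth test functions

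In place of compactness we use Stegall's variational principle [19], in the following form. *Let $C$ be a nonempty closed bounded convex subset of a reflexive space, and let $\Phi:C\to\mathbb R$ be lower semicontinuous and bounded below. Then there are continuous linear functionals $q$ of arbitrarily small norm such that $\Phi+q$ attains its minimum on $C$.*

Let $\mathcal T$ be the vector space of Fréchet differentiable functions $g:U\to\mathbb R$ with the following two properties:

- $g':U\to U^*$ is Lipschitz and Gâteaux differentiable in norm;
- $u\mapsto g''(u)h$ is norm continuous for each $h$.

The operators $g''(u)$ are symmetric, since $g$ is $C^2$ on planes, and their norms are at most $\operatorname{Lip}(g')$. The space $\mathcal T$ contains the continuous quadratic functions and is stable under composition with continuous affine maps of $U$.

For any function $g$ that is Fréchet differentiable at $u$, we write $\Delta_g(u,h):=g(u+h)-g(u)-g'(u)h$. When $g\in\mathcal T$,

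$$\Delta_g(u,h)=\int_0^1(1-\tau)\,g''(u+\tau h)hh\,d\tau.\tag{10}$$

The first lemma uses a known smoothing device (see [11]). Let $\ell$ be the Lipschitz constant of the derivative of $n:=\|\cdot\|^2$.

LEMMA A.1. *There is $\psi\in\mathcal T$ with $\operatorname{Lip}(\psi')\le\ell$, $\psi(0)=\min\psi$, and*

$$\|z\|^2\le\psi(z)\le\|z\|^2+\tfrac14\qquad\text{for all }z\in U.\tag{11}$$

*Proof.* Let $(e_i)$ be dense in the unit sphere, and choose $a_i>0$ with $\ell(\sum a_i)^2\le\frac12$. Let $\tau_i$ be independent random variables with a smooth even density $\varrho$ supported in $[-1,1]$. Define

$$\xi:=\sum_ia_i\tau_ie_i,\qquad\psi(z):=\mathbb E\,n(z+\xi).$$

Then $\psi$ is convex and even, so it is minimal at $0$. Since $\mathbb E\xi=0$, we have (11). The derivative $\psi'(z)=\mathbb E\,n'(z+\xi)$ is $\ell$-Lipschitz.

Let $m_i(z):=\mathbb E\,n'(z+\xi-a_i\tau_ie_i)$. Then

$$\psi'(z+te_i)=\int m_i(z+a_i\tau e_i)\,\varrho(\tau-t/a_i)\,d\tau.$$

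Thus $\psi'$ has a derivative in norm along each $e_i$, and this derivative is continuous in $z$. It follows that $\psi''(z)h$ exists for $h$ in the span of the $e_i$, and that it is linear in $h$ and continuous in $z$. The difference quotients of $\psi'$ are $\ell$-Lipschitz in $h$, so these properties extend to all $h\in U$. □

We next construct the barrier. The usual radial barrier is strongly convex only in the radial direction, over which we have no control in infinite dimensions. We therefore concentrate it along a prescribed line.

Given a unit vector $e$, fix $e^*\in U^*$ with $\|e^*\|=e^*e=1$, and let $Pz:=z-(e^*z)e$.

LEMMA A.2. *Let $\|e\|=1$, $\rho\in(0,1]$, and $\Gamma>0$. There are $\delta_0>0$ and $\varphi\in\mathcal T$, with $0\le\varphi\le1$, $\varphi(0)>0$, and $\varphi=0$ outside $B(0,4)$, having the following property. If $\varphi(z)\ge\varphi(0)/2$ and $\|z-e\|>2\rho$, then for some $\eta_0\ge\delta_0$*

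$$\varphi''\ge-\eta_0\ \text{ near }z\qquad\text{and}\qquad\varphi''(z)ee\ge\Gamma\eta_0.$$

*Proof.* Define

$$\sigma(z):=1-\tfrac14(e^*z-1)^2-\psi(Pz/\rho),\qquad\beta:=\operatorname{Lip}(\sigma')>0.$$

Then $\sigma\in\mathcal T$, $\sigma\le1$, and $\sigma(0)\ge\frac12$. Where $\sigma>0$ we have $|e^*z-1|<2$ and $\|Pz\|<\rho$, hence $\|z\|<4$.

Choose an integer $M\ge3$ with $(M-1)\rho^2/4\ge\beta(2\Gamma+1)$. Let $\varphi:=\sigma_+^M$, where $\sigma_+:=\max(\sigma,0)$. The formula

$$\varphi''=M(M-1)\sigma_+^{M-2}\,\sigma'\otimes\sigma'+M\sigma_+^{M-1}\sigma''\tag{12}$$

shows that $\varphi\in\mathcal T$.

Let $z$ be as in the statement. Then $\varphi(z)\ge2^{-M-1}$, so $\sigma(z)\ge\frac14$. Since $z-e=Pz+(e^*z-1)e$ and $\|Pz\|<\rho$, we have $|e^*z-1|>\rho$. As $Pe=0$, this gives $|\sigma'(z)e|\ge\rho/2$. Put

$$\eta_0:=2\beta M\sigma(z)^{M-1}\ \ge\ \delta_0:=2\beta M4^{1-M}.$$

The first term of (12) is nonnegative and $\sigma$ is continuous, so $\varphi''\ge-\eta_0$ near $z$. Since $\sigma(z)\le1$, we also obtain

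$$\varphi''(z)ee\ge M\sigma(z)^{M-1}\big[(M-1)\rho^2/4-\beta\big]\ge\Gamma\eta_0.\qquad\square$$

## Appendix B. The dense Alexandrov theorem

In this appendix $v$ is semiconvex on an open convex set $O$, with constant $c$. For $g\in\mathcal T$ and $B(u,R)\subset O$ we define

$$\omega(u;g,R):=\sup_{0<\|h\|\le R}\frac{2\Delta_{v-g}(u,h)}{\|h\|^2}.$$

We set $\omega(u;g,R):=+\infty$ if $v$ is not Fréchet differentiable at $u$.

LEMMA B.1. (a) *Suppose that $B(u,R)\subset O$, $L\ge0$, and $v(u+h)\le v(u)+qh+\frac L2\|h\|^2$ for $\|h\|\le R$. Then $v$ is Fréchet differentiable at $u$, with $v'(u)=q$, and*

$$\|p-q\|\le(2L+c)\|w-u\|\qquad\text{for all }w\in B(u,R/2),\ p\in\partial v(w).$$

(b) *If $u_n\to u$, $B(u,R)\subset O$, and $\omega(u_n;g,R)\le\theta$ for all $n$, then $\omega(u;g,R)\le\theta$.*

(c) *Suppose that $\omega(u;g,R)<\theta$, and let $0<r\le R$ and $\theta'<\theta$. If $w$ is close enough to $u$, $B(w,R)\subset O$, and $\omega(w;g,r)\le\theta'$, then $\omega(w;g,R)<\theta$.*

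*Proof.* (a) Comparison with (4) gives $\partial v(u)=\{q\}$, and differentiability follows. For $\|h\|=r:=\|w-u\|$, we use (4) at $w$ and at $u$ to get

$$ph\le v(w+h)-v(w)+\tfrac c2r^2\le qh+(2L+c)r^2.$$

(b) The sequence $v'(u_n)$ is bounded. Let $q$ be a weak\* cluster point. Then

$$v(u+h)\le v(u)+qh+\Delta_g(u,h)+\tfrac\theta2\|h\|^2\qquad\text{for }\|h\|\le R,$$

and (a) shows that $q=v'(u)$.

(c) By (a), $v'(w)\to v'(u)$ as $w\to u$ through points of differentiability. Since $v-g$ is Lipschitz on bounded subsets of $O$, the quotient defining $\omega$ at $w$ tends to the one at $u$, uniformly for $r\le\|h\|\le R$. For $\|h\|\le r$ it is at most $\theta'$. □

We say that $g\in\mathcal T$ *touches* $v$ at $u$ if $v-g$ has a local maximum at $u$. In that case Lemma B.1(a) and (4) give $v'(u)=g'(u)$, $g''(u)\ge-c$, and $\omega(u;g,R)\le0$ for small $R$.

The next lemma is the main step. It lowers the second derivative of a test function in one direction, at a cost in the other directions that is as small as we wish relative to the gain. It is essential that $\delta$ and $\nu$ do not depend on $u$, $g$, or $R$.

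LEMMA B.2. *Let $\|e\|=1$ and $\varepsilon,\theta,\gamma,L>0$. There are $\delta,\nu>0$ with the following property. Suppose that $g\in\mathcal T$, $B(u,R)\subset O$, $g''\le L$ on $B(u,R)$, and*

$$\omega(u;g,R)\le\nu,\qquad\liminf_{t\downarrow0}\ t^{-2}\Delta_{v-g}(u,te)<-\varepsilon.$$

*Then every neighborhood of $u$ contains a point $\tilde u$ for which there are $\tilde g\in\mathcal T$ and $\eta>0$ such that*

(i) *$\tilde g$ touches $v$ at $\tilde u$;*

(ii) $\omega(\tilde u;g,R/2)\le\theta$*;*

(iii) *$(\tilde g-g)''\le\eta$ near $\tilde u$;*

(iv) $(\tilde g-g)''(\tilde u)ee+\gamma\eta\le-\delta$.

*Proof.* We first fix the constants. Let

$$\rho:=\min\Big\{\frac18,\ \frac{\varepsilon}{4(4+L+c)}\Big\},$$

and take $\varphi$ and $\delta_0$ from Lemma A.2 with $\Gamma:=2\gamma+3$. Choose $\kappa\in(0,\varepsilon/2)$ with $\kappa\operatorname{Lip}(\varphi')\le\theta/2$, and set

$$\delta:=\kappa\delta_0,\qquad\nu:=\min\Big\{1,\ \kappa\varphi(0),\ \frac{\theta}{2\ell},\ \frac\delta\ell\Big\},\qquad\chi:=\nu\psi-\kappa\varphi.$$

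Then $\chi''\le\theta$ on $U$.

Now let $g$, $u$, $R$ be as in the statement, and define

$$\Phi_t(z):=-t^{-2}\Delta_{v-g}(u,tz)\qquad\text{for }\|z\|\le R/t.$$

We have $\Phi_t(0)=0$ and $\Phi_t(z)\ge-\frac\nu2\|z\|^2$, so $\Phi_t+\nu\psi\ge0$. There are arbitrarily small $t\le R/8$ with $\Phi_t(e)>\varepsilon$. We fix one of them.

Let $\|k\|=1$ and $0\le\tau\le2\rho$. By (5) and the bound $g''\le L$,

$$\Phi_t(e+\tau k)\ge(1-\tau)\Phi_t(e)+\tau\Phi_t(e+k)-\tfrac12(L+c)\tau\ge\tfrac34\varepsilon-\rho(4+L+c).$$

Therefore

$$\Phi_t\ge\varepsilon/2\qquad\text{on }B(e,2\rho).\tag{13}$$

By Stegall's principle there is $q\in U^*$ with $\|q\|R/t\le\nu/4$ such that $\Phi_t+\chi+q$ attains its minimum over $B(0,R/t)$ at some point $z$. Comparing with the value at $0$, we find

$$\Phi_t(z)+\nu\psi(z)-\kappa\varphi(z)\le\tfrac\nu2-\kappa\varphi(0)\le-\tfrac12\kappa\varphi(0).$$

Since $\Phi_t+\nu\psi\ge0$, it follows that $\varphi(z)\ge\varphi(0)/2$, and in particular $\|z\|\le4$. It also follows that $\Phi_t(z)\le\kappa<\varepsilon/2$, so $\|z-e\|>2\rho$ by (13).

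Lemma A.2 thus provides a number $\eta_0\ge\delta_0$ for the point $z$. Put $\eta:=2\kappa\eta_0\ge2\delta$. Since $\nu\ell\le\delta\le\kappa\eta_0$, we get

$$\chi''\le\eta\ \text{ near }z,\qquad\chi''(z)ee\le\kappa\eta_0-(2\gamma+3)\kappa\eta_0=-(\gamma+1)\eta.\tag{14}$$

To return to the original scale, let $\tilde u:=u+tz$ and

$$\tilde g(w):=g(w)+(v-g)'(u)(w-u)+t^2(\chi+q)\Big(\frac{w-u}t\Big).$$

Then $\|\tilde u-u\|\le4t\le R/2$, and $\tilde u$ maximizes $v-\tilde g$ over $B(u,R)$. This proves (i) and shows that $\omega(\tilde u;\tilde g,R/2)\le0$. Moreover,

$$(\tilde g-g)''(w)=\chi''((w-u)/t).$$

Hence (ii) follows from (10) and $\chi''\le\theta$, while (iii) and (iv) follow from (14). □

We can now prove a statement more precise than Theorem 2.2. In finite dimensions it is usually obtained by combining Alexandrov's theorem with Jensen's lemma [14].

THEOREM B.3. *Suppose that $g_0\in\mathcal T$ touches $v$ at $u_0\in O$, and let $\theta>0$. Then $v$ has an Alexandrov point $\bar u$ such that*

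$$\|\bar u-u_0\|\le\theta\qquad\text{and}\qquad v''(\bar u)\le g_0''(\bar u)+\theta.$$

*Proof.* Let $(e_j)_{j\ge0}$ be a dense sequence in the unit sphere in which every term occurs infinitely often. Let $\varepsilon_j:=1/(j+1)$.

*Step 1: construction of $\bar u$.* We construct points $u_j$, functions $g_j\in\mathcal T$ touching $v$ at $u_j$, and numbers $\theta_j>0$ and $0<r_j\le R_j$ such that $B(u_j,2R_j)\subset O$ and $\omega(u_j;g_j,R_j)\le0$. To these data we associate the sets

$$V_j:=\{u:\|u-u_j\|<r_j,\ \omega(u;g_j,R_j)<4\theta_j\},$$

$$C_j:=\{u:\|u-u_j\|\le r_j,\ \omega(u;g_j,R_j)\le4\theta_j\}.$$

Thus $u_j\in V_j\subset C_j$, and $C_j$ is closed by Lemma B.1(b). We start with $\theta_0:=\theta/2$ and with $r_0=R_0\le\theta$ small enough.

Suppose that the data of index $j$ are given. Call a triple $(u,g,s)$ *$j$-admissible* if

$$u\in V_j,\qquad g\text{ touches }v\text{ at }u,\qquad s\ge0,\qquad(g-g_j)''\le s\ \text{ near }u.$$

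Let $L_j:=\operatorname{Lip}(g_j')$ and $\gamma_j:=(L_j+c+1)/\theta_j$, and define

$$J_j(u,g,s):=g''(u)e_je_j+\gamma_js.$$

Let $m_j$ be the infimum of $J_j$ over the $j$-admissible triples. The triple $(u_j,g_j,0)$ is $j$-admissible, and $g''(u)\ge-c$ at touching points. Hence $-c\le m_j\le L_j$.

Take $\delta_j$ and $\nu_j$ from Lemma B.2 applied to $e_j$, $\varepsilon_j$, $\theta_j$, $\gamma_j$, and $L=L_j+\theta_j$. We may assume $\delta_j\le1$. Choose a $j$-admissible triple $(u_{j+1},g_{j+1},s_j)$ with

$$J_j(u_{j+1},g_{j+1},s_j)<m_j+\delta_j.$$

Then $-c+\gamma_js_j\le L_j+1$, so $s_j\le\theta_j$.

Put $\theta_{j+1}:=\frac14\min\{\theta_j,\nu_j\}$. Choose $R_{j+1}\le R_j/2$ so small that $\omega(u_{j+1};g_{j+1},R_{j+1})\le0$ and

$$(g_{j+1}-g_j)''\le s_j\le\theta_j\qquad\text{on }B(u_{j+1},2R_{j+1})\subset O.\tag{15}$$

By (10), this implies

$$\omega(u;g_j,r)\le\omega(u;g_{j+1},r)+\theta_j\qquad\text{for }u\in B(u_{j+1},R_{j+1}),\ r\le R_{j+1}.\tag{16}$$

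It remains to choose $r_{j+1}\le R_{j+1}$. Whatever the choice, (16) gives $\omega(u;g_j,R_{j+1})\le2\theta_j$ for $u\in C_{j+1}$. Since $u_{j+1}\in V_j$, Lemma B.1(c) shows that $C_{j+1}\subset V_j$ when $r_{j+1}$ is small. By continuity of $g_{j+1}''(\cdot)e_je_j$, we may also require that

$$g_{j+1}''(u)e_je_j+\gamma_js_j<m_j+\delta_j\qquad\text{for }u\in B(u_{j+1},r_{j+1}).\tag{17}$$

This completes the induction. The nonempty closed sets $C_j$ decrease and their diameters tend to $0$. They have a common point $\bar u$, which belongs to every $V_j$ and satisfies $\|\bar u-u_0\|\le\theta$.

*Step 2: a lower estimate at $\bar u$.* We claim that, for every $j$,

$$\liminf_{t\downarrow0}\ t^{-2}\Delta_{v-g_{j+1}}(\bar u,te_j)\ge-\varepsilon_j.\tag{18}$$

Suppose not. We have $\omega(\bar u;g_{j+1},R_{j+1})\le4\theta_{j+1}\le\nu_j$, and (15) gives $g_{j+1}''\le L_j+\theta_j$ on $B(\bar u,R_{j+1})$. Hence Lemma B.2 applies at $\bar u$ with $g=g_{j+1}$ and $R=R_{j+1}$. It provides $\tilde u$, $\tilde g$, and $\eta$, with $\tilde u$ as close to $\bar u$ as we wish.

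Since $\bar u\in V_{j+1}$, we may assume that $\|\tilde u-u_{j+1}\|<r_{j+1}$. By (ii) and (16),

$$\omega(\tilde u;g_j,R_{j+1}/2)\le2\theta_j.$$

Since $\bar u\in V_j$, Lemma B.1(c) allows us to assume also that $\tilde u\in V_j$. By (i), (iii), and (15), the triple $(\tilde u,\tilde g,s_j+\eta)$ is then $j$-admissible. But (iv) and (17) give

$$J_j(\tilde u,\tilde g,s_j+\eta)\le g_{j+1}''(\tilde u)e_je_j+\gamma_js_j-\delta_j<m_j.$$

This contradicts the definition of $m_j$ and proves (18).

*Step 3: the Gâteaux expansion.* Let $A_j:=g_j''(\bar u)$ and $Q_t(h):=t^{-2}\Delta_v(\bar u,th)$. From (4) and $\bar u\in C_j$ we get

$$-\tfrac c2\|h\|^2\le Q_t(h)\le t^{-2}\Delta_{g_j}(\bar u,th)+2\theta_j\|h\|^2\qquad\text{for }t\|h\|\le R_j.\tag{19}$$

Letting $t\downarrow0$ shows that $A_j\ge-c-4\theta_j$. On the other hand, $A_{j+1}\le A_j+\theta_j$ by (15), and $\sum_j\theta_j\le\theta$. Therefore $A_jhh$ converges for every $h$. By polarization, $A_jhk\to Ahk$ for all $h,k$, where $A$ is a bounded symmetric operator with

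$$-c\le A\le A_0+\theta.$$

By (19), $\limsup_{t\downarrow0}Q_t(h)\le\frac12Ahh$ for every $h$. Now let $e$ be a term of the sequence $(e_j)$. For the infinitely many $j$ with $e_j=e$, (18) gives

$$\liminf_{t\downarrow0}Q_t(e)\ge\tfrac12A_{j+1}ee-\varepsilon_j.$$

Hence $Q_t(e)\to\frac12Aee$.

To reach the other directions, choose $p_t(h)\in t^{-1}[\partial v(\bar u+th)-v'(\bar u)]$. By (4) and Lemma B.1(a), there is $M$ such that, for each $h$ and all small $t$,

$$Q_t(h+k)\ge Q_t(h)+p_t(h)k-\tfrac c2\|k\|^2\quad\text{for }\|k\|\le1,\qquad\|p_t(h)\|\le M\|h\|.\tag{20}$$

Given a unit vector $h$, we apply (20) at terms $e$ of the sequence tending to $h$, with $k=h-e$. This yields $\liminf_{t\downarrow0}Q_t(h)\ge\frac12Ahh$. By homogeneity,

$$Q_t(h)\to\tfrac12Ahh\qquad\text{for all }h\in U.\tag{21}$$

*Step 4: proof of (1).* Let $L:=\max\{L_0+\theta,c\}$. By (15), each $g_j$ satisfies $g_j''\le L$ near $\bar u$. Fix $h$ and $j$. We expand $g_j$ around $\bar u+th$ in (19) and use the norm convergence

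$$t^{-1}[g_j'(\bar u+th)-g_j'(\bar u)]\to A_jh.$$

Uniformly for $\|k\|\le1$ as $t\downarrow0$, this gives

$$Q_t(h+k)\le\tfrac12Ahh+A_jhk+\tfrac L2\|k\|^2+\zeta_j+o(1),\tag{22}$$

where $\zeta_j:=\frac12(A_j-A)hh+2\theta_j(\|h\|+1)^2$ tends to $0$ as $j\to\infty$.

Comparing (22) with (20) and (21) for $\|k\|\le\mu\le1$, we obtain

$$\limsup_{t\downarrow0}\|p_t(h)-A_jh\|\le\zeta_j/\mu+L\mu.$$

Since $\mu$ is arbitrary, the left-hand side tends to $0$ as $j\to\infty$. Thus $(A_jh)$ is a Cauchy sequence. It converges in norm to its weak\* limit $Ah$, and $p_t(h)\to Ah$ in norm as well.

Returning to (20) and (22), we conclude that

$$\big|Q_t(h+k)-\tfrac12Ahh-Ahk\big|\le\tfrac L2\|k\|^2+o(1)$$

uniformly for $\|k\|\le1$. Since $|Akk|\le L\|k\|^2$, this proves (1) with $v''(\bar u)=A$. □

*Proof of Theorem 2.2.* Let $B(u,\rho)\subset O$ and $g(w):=N\psi((w-u)/\rho)$. By (11), $g(u)\le N/4$, while $g\ge N$ on the boundary of the ball. Since $v$ is bounded on the ball, for large $N$ the function $g-v$ exceeds its value at $u$ by at least $1$ on the boundary. By Stegall's principle, after adding a small linear functional to $g$, the function $g-v$ attains its minimum at an interior point. Theorem B.3 then gives an Alexandrov point in $B(u,\rho)$. □

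Although the Alexandrov points may form a null set, the second derivatives at these points suffice to detect convexity.

COROLLARY B.4. *A semiconvex function $v$ on an open convex set $O\subset U$ is convex if and only if $v''(u)\ge0$ at each of its Alexandrov points.*

*Proof.* Necessity is clear. If $v$ is not convex, there are $u$, a unit vector $e$, and $a>0$ with $u\pm ae\in O$ and $2v(u)>v(u+ae)+v(u-ae)$. Choose a quadratic polynomial $\pi$ with $\pi''<0$, $\pi(0)=v(u)$, and $\pi(\pm a)>v(u\pm ae)$. Define

$$g(u+z):=\pi(e^*z)+N[\psi(Pz/\rho)-\psi(0)],\qquad C:=\{u+z:|e^*z|\le a,\ \|Pz\|\le\rho\}.$$

The function $v-g$ vanishes at $u$. If we take $\rho$ small and then $N$ large, we have $C\subset O$, and $v-g$ is at most a negative constant on the boundary of $C$. By Stegall's principle, a linear perturbation of $g$ touches $v$ at an interior point of $C$. Since $g''ee=\pi''<0$ everywhere, Theorem B.3 gives an Alexandrov point $\bar u$ with $v''(\bar u)ee<0$. □

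## REFERENCES

[1] A. D. Alexandrov, *Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it*, Leningrad State Univ. Ann. Math. Ser., 6 (1939), pp. 3–35 (in Russian).

[2] N. Aronszajn, *Differentiability of Lipschitzian mappings between Banach spaces*, Studia Math., 57 (1976), pp. 147–190.

[3] E. Asplund, *Differentiability of the metric projection in finite-dimensional Euclidean space*, Proc. Amer. Math. Soc., 38 (1973), pp. 218–219.

[4] J. F. Bonnans and R. Cominetti, *Perturbed optimization in Banach spaces I: A general theory based on a weak directional constraint qualification*, SIAM J. Control Optim., 34 (1996), pp. 1151–1171.

[5] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Sensitivity analysis of optimization problems under second order regular constraints*, Math. Oper. Res., 23 (1998), pp. 806–831.

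[6] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[7] J. M. Borwein, *Future challenges for variational analysis*, in Variational Analysis and Generalized Differentiation in Optimization and Control, R. S. Burachik and J.-C. Yao, eds., Springer, New York, 2010, pp. 95–107.

[8] J. M. Borwein and D. Noll, *Second order differentiability of convex functions in Banach spaces*, Trans. Amer. Math. Soc., 342 (1994), pp. 43–81.

[9] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[10] M. Fabian, *Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces*, Proc. London Math. Soc. (3), 51 (1985), pp. 113–126.

[11] M. Fabian, J. H. M. Whitfield, and V. Zizler, *Norms with locally Lipschitzian derivatives*, Israel J. Math., 44 (1983), pp. 262–276.

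[12] S. Fitzpatrick and R. R. Phelps, *Differentiability of the metric projection in Hilbert space*, Trans. Amer. Math. Soc., 270 (1982), pp. 483–501.

[13] E. Hopf, *Elementare Bemerkungen über die Lösungen partieller Differentialgleichungen zweiter Ordnung vom elliptischen Typus*, Sitzungsber. Preuss. Akad. Wiss., 19 (1927), pp. 147–152.

[14] R. Jensen, *The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations*, Arch. Rational Mech. Anal., 101 (1988), pp. 1–27.

[15] J. Matoušek and E. Matoušková, *A highly non-smooth norm on Hilbert space*, Israel J. Math., 112 (1999), pp. 1–27.

[16] F. Mignot, *Contrôle dans les inéquations variationnelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[17] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763.

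[18] D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal., 91 (1990), pp. 312–345.

[19] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), pp. 171–176.
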